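# Optimal Regret for Multi-Topic News Dissemination by Greedy-Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines the cost of pushing a news item with an unknown topic vector to the interested members of a finite population. There are $n$ users and $d$ topics, and only users who receive the item give logistic feedback. For Gaussian priors and $d\ll n\le e^{o(d)}$, we prove two results with exact constants. The smallest expected loss from spammed and missed users is $(c^*+o(1))d$, where $c^*$ is explicit and does not depend on $n$. If every interested user must be reached, the smallest number of spammed users is asymptotic to an explicit multiple of $\sqrt{nd\log(nd)}$. Both optima are attained by Greedy-Bayes, which always serves the user most likely to respond positively.

## 1 Introduction

A push system has to choose the audience of a news item before it knows what the item is about. It learns the topics from the reactions of earlier recipients, and it can err in two ways: it may spam an uninterested user, or miss an interested one.

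Massoulié, Ohannessian and Proutière [1] posed the problem of reaching all interested users with little spam. For single-topic news they introduced Greedy-Bayes and proved that its regret scales optimally. Su [2] proposed a multi-topic model with logistic feedback. That report sets Greedy-Bayes aside, on the grounds that it would concentrate on one topic, and argues for an $O(\log T)$ spamming loss over $T$ steps of stochastic gradient descent. Its loss does not charge for missed users, and its supply of users never runs out. The cost of reaching the whole audience was therefore left open.

Here we compute that cost, and show that Greedy-Bayes is optimal for multi-topic news, including the leading constant. Its ordering of the users does not depend on how spam is weighed against misses. Only its stopping rule does.

Feedback that arrives only after a push is known as apple tasting [3]. When users arrive in a given order, [4] gives regret of order $\sqrt n$, up to logarithms, in the logistic model. Under margin conditions, [5, 6] give order $\log n$ in related linear models. When the learner chooses the order, [7] makes $O(d\log\log n)$ mistakes on random points with noiseless, fully observed labels. One-sided feedback with a chosen order is studied in [8] for worst-case pools and in [9] for nonparametric models. In high-dimensional Gaussian bandits with a fresh pool in every round, [10] computes exact Bayes regrets, and also shows that greedy selection can fail on a fixed, reusable pool. These results do not give the optimal cost of covering a fixed population under noisy, one-sided feedback.

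We first study the convexity of the training loss, which controls the posterior through the Brascamp–Lieb inequality [11]. We then show that early spam is negligible by charging it to the movement of the posterior mean, in the spirit of the information-ratio method [12]. What remains is the cost of users near the boundary of the audience, which we evaluate exactly.

## 2 Online Dissemination to a Finite Population

### 2.1 Problem Description

As in [2], users are uniformly distributed in a ball. We take independent interest vectors $x_1,\dots,x_n$ in the ball of radius $\sqrt d$ in $\mathbb R^d$. The topic vector $\theta^*$ is independent of them and Gaussian, with mean $\theta_0$ and covariance $\Sigma_0$, where
$$E\|\theta^*\|^2=\beta^2,\qquad (\kappa d)^{-1}\mathrm{Id}\preceq\Sigma_0\preceq(\kappa/d)\,\mathrm{Id}.$$
The basic example is $N(0,\beta^2\mathrm{Id}/d)$.

Put $Z_i=x_i^T\theta^*$ and $h(z)=1/(1+e^{-z})$. When served, user $i$ returns $y_i\sim\mathrm{Bernoulli}(h(Z_i))$, conditionally independently of the others. A policy sees all interest vectors, serves users one at a time and at most once each, and decides when to stop. Let $S_t$ be the set of the first $t$ users served, and $T$ the stopping time.

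Fix $p\in(0,1)$ and $u=h^{-1}(p)$. Write $I(v)=\{i:x_i^Tv>u\}$. The interested users are $I^*=I(\theta^*)$. With $r(z)=2(h(z)-p)$, the regret is
$$R=E\sum_{i\in S_T\triangle I^*}|r(Z_i)|.$$
For $p=1/2$, a spammed user costs exactly the spamming loss of [2], and a missed user is charged symmetrically.

Let $P_t,E_t$ denote conditioning on the interest vectors and the history of the first $t$ pushes. Let $\theta_t,\Sigma_t$ be the posterior mean and covariance, and put
$$m_{t,i}=x_i^T\theta_t,\qquad s_{t,i}^2=x_i^T\Sigma_tx_i,\qquad q_{t,i}=E_t\,h(Z_i).$$
*Greedy-Bayes with cutoff $u'$* serves the unserved user with the largest $q_{t,i}$. After $d$ pushes, it stops as soon as this largest value is at most $h(u')$.

Throughout, $\beta>0$, $\kappa$ and $p$ are fixed, and
$$d\to\infty,\qquad n/d\to\infty,\qquad \log n=o(d).$$
Let $f$ be the density of $N(0,\beta^2)$, and define
$$J=\int_u^\infty h'(z)f(z)\,dz,\qquad c^*=\frac{p(1-p)f(u)}{J},\qquad N^*=f(u)\sqrt{\frac{nd\log(nd)}{J}}.$$

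**Theorem 1.** *Every policy has $R\ge(c^*-o(1))d$. Greedy-Bayes with cutoff $u$ has $R=(c^*+o(1))d$.*

Note that $c^*\to p$ as $\beta\to\infty$. For strong signals and $p=1/2$, the total loss is thus about one half per topic.

**Theorem 2.** *Suppose also that $d\log n=o(n)$, and fix $\gamma\in(0,1)$.*

*(a) For every policy, the probability of reaching all interested users while spamming at most $(1-\gamma)N^*$ users tends to zero.*

*(b) With probability tending to one, Greedy-Bayes with cutoff $u-(1+\gamma)\sqrt{d\log(nd)/(nJ)}$ reaches all interested users and spams at most $(1+2\gamma)N^*$ users.*

Theorem 1 depends on the freedom to choose the order.

**Proposition 3.** *Suppose users arrive in index order, and each must be served or dismissed before the next is seen. Then every policy has $R\ge(c^*-o(1))\,d\log(n/d)$.*

### 2.2 Conventions

Put $\sigma^2=d/(nJ)$. Let $\epsilon\to0$ be any sequence with
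$$\epsilon\ge\sigma^{1/2}+(\log n/d)^{1/4}.$$
Positive constants $c,C$ depend only on $\beta,\kappa,p$ and on any subscripts.

A statement holds *typically* if it fails with probability $n^{-\omega(1)}$. This includes failure probability $e^{-cd}$. The quantities whose expectations we estimate have second moments polynomial in $n$. Atypical outcomes therefore contribute $n^{-\omega(1)}$, and we omit these terms. The typical statements about the posterior at time $t$ depend only on the history at that time.

## 3 Properties of Users and Loss Function

### 3.1 Spread of the Users

Write $G_S=\sum_{i\in S}x_ix_i^T$. For a unit vector $v$, the density of $x^Tv$ is proportional to $(1-a^2/d)^{(d-1)/2}$. It is uniformly bounded and sub-Gaussian, is at least $ce^{-a^2}$ for $a^2\le d/2$, and converges locally uniformly to the standard normal density.

**Lemma 1.** *Fix $\delta\in(0,1/2)$. Typically:*

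*(a) $\|G_S\|\le C(d+k\log(en/k))$ whenever $|S|=k\ge1$;*

*(b) the number of users in every halfspace is within $Cn\sigma$ of its expectation;*

*(c) $\|x_i\|^2\ge(1-\epsilon)d$ and $|x_i^Tx_j|\le\epsilon d$ for all $i\ne j$;*

*(d) whenever $|S|\ge\delta d$, at least $\lfloor\delta d\rfloor/4$ eigenvalues of $G_S$ are at least $d/200$.*

*Proof.* For fixed $S$, we have $\|G_S\|\le C(d+k+a)$ except with probability $2e^{-a}$ [13, Section 4.6]. A union bound gives (a). Part (b) is the Vapnik–Chervonenkis bound $C\sqrt{nd}$, with failure probability $e^{-d}$. Each inequality in (c) fails with probability at most $2e^{-c\epsilon^2d}$.

For (d), fix an ordered tuple of $k=\lfloor\delta d\rfloor$ distinct users. Given its predecessors, each has squared distance less than $d/4$ from their span with probability at most $e^{-cd}$. The probability that this happens for more than half the members of some tuple is at most $(2n)^ke^{-cdk/2}\le e^{-d}$.

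Hence every such $S$ contains $\ell\ge k/2$ vectors whose Gram matrix has determinant at least $(d/4)^\ell$. Its trace is at most $\ell d$. If half of its eigenvalues were below $d/200$, the inequality $\lambda/d\le e^{\lambda/d}$ would bound the determinant by $(ed/\sqrt{200})^\ell<(d/4)^\ell$. □

Part (b) shows that, for $\|v\|\ge\beta/2$, real $z$ and $a\ge0$,
$$\#\{i:|x_i^Tv-z|\le a\}\le Cn(a+\sigma).\tag{1}$$
Summing over dyadic values of $a$ gives, for $K\ge1$ and $k\in\{2,3\}$,
$$\sum_i\max(|x_i^Tv-z|,K\sigma)^{-k}\le Cn(K\sigma)^{1-k}.\tag{2}$$

### 3.2 Convexity

Under any policy, the posterior density is proportional to $e^{-L_t}$, where $L_t$ is the regularized training loss
$$L_t(w)=\tfrac12(w-\theta_0)^T\Sigma_0^{-1}(w-\theta_0)+\sum_{i\in S_t}\big[\log(1+e^{x_i^Tw})-y_ix_i^Tw\big].$$
Its Hessian is
$$H_t(w)=\Sigma_0^{-1}+\sum_{i\in S_t}h'(x_i^Tw)x_ix_i^T.$$
By Lemma 1(a), $H_t\preceq Cn\,\mathrm{Id}$ everywhere.

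We use three standard facts about log-concave laws [11, 14]. First, the Cramér–Rao and Brascamp–Lieb inequalities give
$$\big(E_tH_t(\theta^*)\big)^{-1}\preceq\Sigma_t\preceq E_t\big[H_t(\theta^*)^{-1}\big].\tag{3}$$
In particular, $s_{t,i}^2\le\kappa$. Second, the moments of centered linear functionals are comparable, so
$$E_t|Z_i-m_{t,i}|^k\le C_ks_{t,i}^k,\qquad E_t\|\theta^*-\theta_t\|^4\le C(\operatorname{tr}\Sigma_t)^2.\tag{4}$$
Third, suppose a density on a convex set is proportional to $e^{-L}$, with $\nabla^2L\succeq M\succ0$. If $F$ is $b$-Lipschitz for the norm $\sqrt{w^TMw}$, then
$$P(F-EF\ge a)\le e^{-a^2/(2b^2)}\qquad(a\ge0).\tag{5}$$
Finally, Taylor's formula gives
$$q_{t,i}=h(m_{t,i})+O(s_{t,i}^2).\tag{6}$$

**Lemma 2.** *Fix a policy and $\alpha>0$. Typically, for all $t$,*
$$P_t\big(\,|\|\theta^*\|-\beta|>\epsilon/2\,\big)=n^{-\omega(1)},$$
*and, for all $t\ge\alpha n$,*
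$$\Sigma_t\preceq\frac{C_\alpha}{n}\mathrm{Id},\qquad s_{t,i}\le C_\alpha\sigma,\qquad |\|\theta_t\|-\beta|\le\epsilon,\qquad E_t|I^*\triangle I(\theta_t)|\le C_\alpha n\sigma.$$

*Proof.* The first claim holds at $t=0$ by Gaussian concentration. Doob's maximal inequality extends it to all $t$.

By Lemma 1(b), there are constants $a,b>0$, depending on $\alpha$, with the following property. For every unit $v$ and every $\|w\|\le2\beta$, all but $\alpha n/2$ users satisfy $|x_i^Tv|\ge a$ and $|x_i^Tw|\le b$. Thus
$$H_t(w)\succeq c_\alpha n\,\mathrm{Id}\qquad(t\ge\alpha n,\ \|w\|\le2\beta).\tag{7}$$
Elsewhere $H_t^{-1}\preceq\Sigma_0$. Now (3) bounds $\Sigma_t$, and hence $s_{t,i}$. The bound on $\|\theta_t\|$ follows because $\operatorname{tr}\Sigma_t=o(\epsilon^2)$. The last claim follows from Chebyshev's inequality and (2) with $k=2$. □

### 3.3 Exact Curvature

Let $\alpha_0=\frac12\int_u^\infty f$. Call a time $t$ *covered* if $t\ge\alpha_0n$ and $|I(\theta_t)\setminus S_t|\le\epsilon n$. Call it *complete* if, in addition, $|S_t\setminus I(\theta_t)|\le\epsilon n$.

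When $t\ge\alpha n$ for any fixed $\alpha>0$, Lemmas 1(b) and 2 give $|I(\theta_t)|=(2\alpha_0+o(1))n$. In that case the second condition for being covered implies the first.

Put $J'=\int_u^\infty(z/\beta)^2h'(z)f(z)\,dz$, and
$$A(v)=J\,\mathrm{Id}+(J'-J)\frac{vv^T}{\|v\|^2},\qquad A_t=A(\theta_t).$$

**Lemma 3.** *Typically, uniformly over covered times and $\|w-\theta_t\|\le\epsilon$,*
$$H_t(w)\succeq(1-o(1))nA_t,\qquad\Sigma_t\preceq(1+o(1))(nA_t)^{-1}.$$
*At complete times, also $H_t(w)\preceq(1+o(1))nA_t$ and $\Sigma_t\succeq(1-o(1))(nA_t)^{-1}$.*

*Proof.* Take an $\epsilon$-net of the sphere of radius $\beta$, with at most $(C/\epsilon)^d$ points. For a net point $v$, rotational symmetry shows that
$$\frac1n\sum_{i\in I(v)}h'(x_i^Tv)x_ix_i^T$$
has expectation $A(v)+o(1)$ in operator norm. Sub-Gaussian covariance estimation [13, Section 4.6] bounds its deviation by $C\sqrt{d\log(C/\epsilon)/n}=o(1)$, typically for all net points.

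Let $|S\triangle I(\theta_t)|\le2\epsilon n$. Choose a net point $v$ within $2\epsilon$ of $\theta_t$. Call $i$ exceptional if $i\in S\triangle I(\theta_t)$, or if any of the following holds:
$$|x_i^T(\theta_t-v)|>\sqrt\epsilon,\qquad|x_i^T(w-v)|>\sqrt\epsilon,\qquad|x_i^Tv-u|\le\sqrt\epsilon.$$
By Lemma 1(a) and (1), there are $O(n\sqrt\epsilon)$ exceptional users. By Lemma 1(a) again, their outer products sum to a matrix of norm $o(n)$. Every other user belongs to $S$ exactly when it belongs to $I(v)$, and its weights at $v$ and $w$ differ by at most $\sqrt\epsilon$. Hence
$$\Big\|\sum_{i\in S}h'(x_i^Tw)x_ix_i^T-nA_t\Big\|=o(n).$$
Also $\|\Sigma_0^{-1}\|=o(n)$. Taking $S=S_t\cap I(\theta_t)$ at covered times, and $S=S_t$ at complete times, proves the Hessian bounds.

The ball of radius $\epsilon$ around $\theta_t$ has posterior mass $1-o(1)$. The covariance bounds follow from (3), using (7), Lemma 2 and $H_t\preceq Cn\,\mathrm{Id}$ outside that ball. □

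The matrix $A_t$ differs from $J\,\mathrm{Id}$ in only one direction. Thus, at covered times,
$$\operatorname{tr}(nA_t)^{-1}\sim\sigma^2,\qquad x_i^T(nA_t)^{-1}x_i\sim\sigma^2\quad\text{uniformly over }|m_{t,i}-u|\le1.\tag{8}$$

## 4 Performance of Greedy-Bayes

**Algorithm 1** Greedy-Bayes with cutoff $u'$

> Start from the prior.
> **for** $t=0,1,\dots,n-1$ **do**
> &emsp;Choose $i\notin S_t$ maximizing $q_{t,i}$, breaking ties by index.
> &emsp;**if** $t\ge d$ and $q_{t,i}\le h(u')$ **then** stop.
> &emsp;Serve $i$, observe $y_i$, and update the posterior.
> **end for**

In this section, $0\le u-u'=o(\epsilon)$. We write $Z,m_t,s_t$ for the quantities of the user chosen at time $t$.

The first lemma shows that very safe users are available after a short start. The reason is that a small posterior mean makes the past feedback informative, while informative feedback forces a large posterior mean.

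**Lemma 4.** *Fix $\delta\in(0,1/2)$ and $K>0$. There is $\alpha>0$ such that, under any policy, typically at every time $\delta d\le t\le\alpha n$ some unserved user has $m_{t,i}\ge K$.*

*Proof.* Put $b=\|\theta_t\|$ and $a=\sqrt{\log(n/t)}$. We can make $a$ as large as needed by decreasing $\alpha$.

For every unit $v$, we have $P(x^Tv\ge a/4)\ge e^{-a^2/4}=(t/n)^{1/4}$. Since $\sigma\le C_\delta\sqrt{t/n}$, Lemma 1(b) gives more than $t$ users with $m_{t,i}\ge ab/4$. It is enough to prove $ab\ge4K$.

Suppose $ab<4K$. For $a^2\ge1/\delta$, Lemma 1(a) gives
$$E_t\sum_{i\in S_t}Z_i^2\le Cb^2ta^2+\kappa t\le C_Kt.$$
Apply Markov's inequality twice. With posterior probability at least $1/2$, at least $t/2$ served users have $|Z_i|\le C_K$.

On that event, Lemma 1(d) shows that
$$M=\Sigma_0^{1/2}\big(H_t(\theta^*)-\Sigma_0^{-1}\big)\Sigma_0^{1/2}$$
has at least $c_\delta d$ eigenvalues of size at least $c_K$. Consequently,
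$$\operatorname{tr}\Sigma_0-\operatorname{tr}H_t(\theta^*)^{-1}\ge\frac1{\kappa d}\operatorname{tr}\big[M(\mathrm{Id}+M)^{-1}\big]\ge c_1,$$
where $c_1>0$ depends on $\delta,K$ but not on $\alpha$. The left side is always nonnegative. So (3) gives $\operatorname{tr}\Sigma_t\le\beta^2-c_1/2$, and Lemma 2 gives
$$b^2=E_t\|\theta^*\|^2-\operatorname{tr}\Sigma_t\ge c_1/2-o(1).$$
This contradicts $ab<4K$ when $\alpha$ is small enough. □

**Lemma 5.** *For every $\eta>0$ there is $\alpha>0$ such that, for large $d$, Greedy-Bayes typically has $T\ge\alpha n$, and it spams at most $\eta d$ users in expectation at times $t<\alpha n$.*

*Proof.* All posterior variances $s_{t,i}^2$ are at most $\kappa$. Hence $q_{t,i}\to1$ if and only if $m_{t,i}\to\infty$, uniformly over posteriors. Given $\delta$ and a large $K$, Lemma 4 therefore provides $\alpha$ such that, for $\delta d\le t\le\alpha n$, Greedy-Bayes continues and has $m_t\ge K$.

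At such a time, take the geometric mean of the tail bound (5) and the eighth-moment bound from (4). This gives
$$P_t(Z\le u)\le Cs_t^4e^{-(m_t-u)^2/(4\kappa)}.$$
By (4), at least half the variance of $Z$ comes from $|Z-m_t|\le Cs_t$. On that interval $h'\ge ce^{-m_t}$. If $y$ is the next feedback, then
$$\operatorname{Cov}_t(Z,y)=E_t\big[(Z-m_t)(h(Z)-h(m_t))\big]\ge cs_t^2e^{-m_t}.$$
This covariance also equals $\operatorname{Cov}_t(x^T\theta_{t+1},y)$, where $x$ is the chosen vector. By Cauchy–Schwarz,
$$d\,E_t\|\theta_{t+1}-\theta_t\|^2\ge cs_t^4e^{-2m_t}.$$
Thus
$$P_t(Z\le u)\le\omega_K\,d\,E_t\|\theta_{t+1}-\theta_t\|^2,$$
where $\omega_K\to0$ as $K\to\infty$.

The expected squared increments of the martingale $\theta_t$ sum to at most $\beta^2$. The expected spam count is therefore at most $\delta d+1+\omega_K\beta^2d+o(1)$. Choose $\delta$ small and $K$ large. □

**Lemma 6.** *Greedy-Bayes serves $O(n\sigma)$ users with $Z_i\le u'$ in expectation. Its stopping time is complete with probability $1-o(1)$.*

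*Proof.* Take $\alpha$ from Lemma 5. Times before $\alpha n$ contribute $O(d)=O(n\sigma)$.

At a later time, $|m_t-z|\le a$ implies $P_t(|Z-z|\le a+C_\alpha\sigma)\ge1/2$. Each user is served at most once. Applying (1) with $v=\theta^*$ gives
$$E\,\#\{\alpha n\le t<T:|m_t-z|\le a\}\le C_\alpha n(a+\sigma).\tag{9}$$
By (6), every push at such a time has $m_t\ge u'-C_\alpha\sigma^2$. Hence
$$P_t(Z\le u')\le\frac{C_\alpha\sigma^2}{\max(|m_t-u'|,\sigma)^2}.$$
Dyadic summation using (9) proves the first claim.

By (1), only $o(\epsilon n)$ users have $u'<Z_i\le u$. Together with Lemma 2, this gives $E|S_T\setminus I(\theta_T)|=o(\epsilon n)$. Finally, every unserved user has $m_{T,i}\le u'+C_\alpha\sigma^2$, so (1) gives $|I(\theta_T)\setminus S_T|=O(n\sigma)$. □

## 5 Convexity in the Expected Regret Proof

Write $a_+$ and $a_-$ for the positive and negative parts of $a$. Even if all decisions could be revised at time $t$, the conditional expected loss would be at least
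$$B_t=\sum_i\min\{E_t\,r(Z_i)_+,\ E_t\,r(Z_i)_-\}.$$

**Lemma 7.** *Under any policy, typically $B_t\le C_\alpha d$ for all $t\ge\alpha n$. If $\mathcal C$ is the event that $T$ is complete, then*
$$E[B_T\mathbf 1_{\mathcal C}]=\big(c^*P(\mathcal C)+o(1)\big)d.$$

*Proof.* Let
$$\ell_n(v)=\sum_{i\in I(v)\triangle I^*}|r(Z_i)|.$$
For fixed $K\ge1$, let $\ell_n^K(v)$ keep only the terms with $|Z_i-u|\le K\sigma$.

*Step 1: reduction to a halfspace.* Let $t\ge\alpha n$. The difference $E_t\ell_n(\theta_t)-B_t$ is the sum of $|E_tr(Z_i)|$ over users for whom the conditions $m_{t,i}>u$ and $q_{t,i}>p$ disagree. By (6), both $|m_{t,i}-u|$ and $|E_tr(Z_i)|$ are $O(\sigma^2)$ for these users. By (1), the difference is $O(n\sigma^3)=o(d)$.

If $i\in I(\theta_t)\triangle I^*$, then $|Z_i-m_{t,i}|$ is at least both $|Z_i-u|$ and $|m_{t,i}-u|$. Hence (4) and (2) give
$$E_t\big[\ell_n(\theta_t)-\ell_n^K(\theta_t)\big]\le\sum_i\frac{C_\alpha\sigma^4}{\max(|m_{t,i}-u|,K\sigma)^3}\le\frac{C_\alpha d}{K^2}.$$
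By (1), $E_t\ell_n^1(\theta_t)\le Cd$. This proves the first claim.

*Step 2: passage to a fresh user.* Let $\ell^K(v)$ be the expected contribution of one fresh user to $\ell_n^K(v)$, given $\theta^*$.

For a fixed function $g$ and a class of sets $D$ of VC dimension $O(d)$, the expected supremum of $|\sum_i(g\mathbf 1_D)(x_i)-nE[g\mathbf 1_D]|$ is at most $C\sqrt{nd\,Eg^2}$ [15, Theorems 2.6.4 and 2.14.1]. Apply this conditionally on $\theta^*$, with
$$g(x)=|r(x^T\theta^*)|\,\mathbf 1\{|x^T\theta^*-u|\le K\sigma\}.$$
We obtain
$$E\sup_v|\ell_n^K(v)-n\ell^K(v)|\le C\sqrt{nd(K\sigma)^3}=o(d).$$

*Step 3: evaluation.* Condition on a typical complete history, and put $e=\theta_T-\theta^*$. By Lemma 3, (4) and (8),
$$E_T\|e\|^2\sim\sigma^2,\qquad E_T\|e\|^4\le C\sigma^4.$$
Also $e^T\theta^*=e^T\theta_T-\|e\|^2$ is $o(\sigma)$ in probability, because $E_T(e^T\theta_T)^2\le C/n$.

For a fresh user, given $x^T\theta^*=z$, the component of $x$ orthogonal to $\theta^*$ is uniform in a $(d-1)$-dimensional ball of radius $\sqrt{d-z^2/\|\theta^*\|^2}$. For $|z-u|\le K\sigma$, the conditional law of $x^Te/\sigma$ therefore approaches $N(0,\|e\|^2/\sigma^2)$ in Lévy distance. Substituting $z=u+\sigma a$ gives
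$$\frac{\ell^K(\theta_T)}{\sigma^2}-f(u)r'(u)\,\Psi_K(\|e\|/\sigma)\longrightarrow0$$
in probability, where, for a standard normal $\xi$,
$$\Psi_K(s)=\int_{-K}^K|a|\,P(s\xi>|a|)\,da.$$
Both terms are at most $CK^2$ when $\|\theta^*\|\ge\beta/2$, so the convergence also holds in mean. Moreover,
$$s^2/2-3s^4/K^2\le\Psi_K(s)\le s^2/2.$$
Since $n\sigma^2f(u)r'(u)/2=c^*d$, we get
$$nE_T\ell^K(\theta_T)=\big(c^*+O(K^{-2})+o(1)\big)d.$$
Combine the three steps with $\alpha=\alpha_0$, and let $K\to\infty$ after $d\to\infty$. □

### 5.1 Lower Bound in Theorem 1

We may assume $R=O(d)$. In expectation, $O(n\sigma)$ users have $|Z_i-u|\le\sigma$, and a wrong decision on any other user costs at least $c\sigma$. Thus
$$E|S_T\triangle I^*|=O(n\sigma+d/\sigma)=o(\epsilon n).$$
It follows that $T\ge\alpha_0n$ with probability $1-o(1)$. By Lemma 2, $T$ is then complete with probability $1-o(1)$. Lemma 7 gives
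$$R\ge EB_T\ge(c^*-o(1))d.\qquad\square$$

### 5.2 Upper Bound in Theorem 1

Every unserved user has $E_Tr(Z_i)\le0$. Therefore
$$R=EB_T+E\sum_{i\in S_T}\big(E_Tr(Z_i)\big)_-.\tag{10}$$
Lemmas 5–7 give $EB_T=(c^*+o(1))d$. We show that the second term is $o(d)$.

Fix $\eta>0$, take $\alpha$ from Lemma 5, and then fix a large $K$. Let $t_1$ be the first time $t\ge\alpha n$ at which all unserved users have $m_{t,i}\le u+K\sigma$. Typically $t_1\le T$, and $t_1$ is covered by (1).

*Users served before $t_1$.* By Jensen's inequality, their contribution is at most their expected spamming loss. Times before $\alpha n$ contribute at most $2\eta d$. For $\alpha n\le t<t_1$, the greedy rule and (6) give $m_t\ge u+K\sigma/2$. By (4),
$$E_t\,r(Z)_-\le C_\alpha\sigma^4/(m_t-u)^3.$$
By (9), these terms sum to at most $C_\alpha d/K^2$ in expectation.

*The remaining users.* Put
$$D_i=\max_{t_1\le t\le T}|m_{t,i}-m_{t_1,i}|.$$
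A user served at a time $t\ge t_1$ has $E_tr(Z_i)>0$. By (6), it has $m_{t,i}\ge u-C\sigma^2$ and contributes at most $C(D_i+\sigma^2)$ to (10). Doob's inequalities give
$$E_{t_1}D_i^4\le C\sigma^4,\qquad E_{t_1}D_i^2\le4\big(s_{t_1,i}^2-E_{t_1}s_{T,i}^2\big).$$

If $m_{t_1,i}<u-K\sigma$, the user can be served only if $D_i\ge(u-m_{t_1,i})/2$. The fourth-moment bound and (2) limit the total contribution of these users to $Cd/K^2$.

At most $CKn\sigma$ users have $|m_{t_1,i}-u|\le K\sigma$. For them, Lemma 3 and (8) give $s_{t_1,i}^2\le(1+o(1))\sigma^2$. They also give $s_{T,i}^2\ge(1-o(1))\sigma^2$ when $T$ is complete and $D_i\le1/2$. Hence
$$E_{t_1}D_i^2\le4\sigma^2\big(P_{t_1}(\mathcal C^c)+o(1)\big).$$
By Lemma 6, these users contribute $o(n\sigma^2)=o(d)$ in total.

The second term of (10) is thus at most $(2\eta+C_\alpha K^{-2}+o(1))d$. Let $K\to\infty$ and then $\eta\to0$. □

### 5.3 Proof of Proposition 3

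Put $\lambda=\log(n/d)$. We may assume $R\le c^*d\lambda$. Consider any sequence $k$ with $d\lambda^2\le k<n$. The first $k$ decisions form a policy for a population of $k$ users, to which the preceding lemmas apply.

Split these users at $|Z_i-u|=\sqrt{d\lambda/k}$, as in Section 5.1. The expected number of wrong decisions among them is $O(k/\sqrt\lambda)$. Taking $\epsilon\ge\lambda^{-1/4}$, this policy stops at a complete time with probability $1-o(1)$.

User $k+1$ is fresh. Steps 1 and 3 of Lemma 7, with the sum over users replaced by an integral, show that its expected loss is at least $(c^*-o(1))d/k$. This is uniform in $k$, since the sequence was arbitrary. Summing over $k$ proves the claim. □

## 6 Bounding Spam When All Interested Users Are Reached

Put $\Lambda=\sqrt{\log(nd)}$. Under the assumptions of Theorem 2,
$$\sigma\Lambda\to0,\qquad N^*=nf(u)\sigma\Lambda,\qquad n\sigma=J^{-1/2}e^{\Lambda^2/2}.$$
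Take $\epsilon\ge\sqrt{\sigma\Lambda}$. For fixed $b>0$ and $|\|v\|-\beta|\le\epsilon$, Lemma 1(b) gives
$$\#\{i:u-b\sigma\Lambda<x_i^Tv\le u\}=(b+o(1))N^*.\tag{11}$$

Fix a typical history with $T$ complete. Let $\mu$ be the posterior conditioned on $\|\theta^*-\theta_T\|\le\epsilon$. It differs from the posterior by $o(1)$ in total variation. Define
$$X_i=(Z_i-m_{T,i})/\sigma.$$
By Cauchy–Schwarz, $E_\mu X_i=O(1)$. Apply (5) with Lemma 3, (8) and Lemma 1(c). For distinct users with $|m_{T,i}-u|\le1$ and $|m_{T,j}-u|\le1$, and uniformly in $a\ge\Lambda/2$,
$$\mu(X_i\ge a)\le e^{-(1-o(1))a^2/2},\qquad\mu(X_i\ge a,\ X_j\ge a)\le e^{-(1-o(1))a^2}.\tag{12}$$
The second bound comes from applying (5) to $X_i+X_j$.

**Lemma 8.** *Let $U$ be any set of $\lceil\sqrt{nd}\rceil$ users with $|m_{T,i}-u|\le1$. For every fixed $b<1$,*
$$P_T\Big(\max_{i\in U}X_i>b\Lambda\Big)\to1.$$

*Proof.* Fix $b'\in(\max(b,1/2),1)$ and put $a=b'\Lambda$. For $i\in U$, translate the posterior by
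$$\Delta=(a+\sqrt\Lambda)\,\sigma x_i/\|x_i\|^2.$$
We have $\|\Delta\|=o(\epsilon)$. Since $E_T\nabla L_T(\theta^*)=0$, the relative entropy of the translated law with respect to the posterior is
$$E_T[L_T(\theta^*+\Delta)-L_T(\theta^*)]=\int_0^1(1-s)\,E_T\big[\Delta^TH_T(\theta^*+s\Delta)\Delta\big]\,ds.$$
By Lemma 3 and the global bound $H_T\preceq Cn\,\mathrm{Id}$, this is at most $(1+o(1))a^2/2$.

The translated law gives probability $1-o(1)$ to the event $\{X_i\ge a,\ \|\theta^*-\theta_T\|\le\epsilon\}$. The inequality
$$Q(D)\log\frac1{P(D)}\le\mathrm{KL}(Q\|P)+\log2$$
therefore yields $\mu(X_i\ge a)\ge e^{-(1+o(1))a^2/2}$.

Let $N=\#\{i\in U:X_i\ge a\}$. Then
$$E_\mu N\ge|U|e^{-a^2/2-o(\Lambda^2)}\ge1,$$
while (12) gives
$$E_\mu N^2\le E_\mu N+|U|^2e^{-a^2+o(\Lambda^2)}.$$
By Cauchy–Schwarz, $F=\max_{i\in U}X_i$ satisfies $\mu(F\ge a)\ge e^{-o(\Lambda^2)}$.

The function $F$ is $(\sqrt d/\sigma)$-Lipschitz in $\theta^*$. By (5), $\mu(|F-E_\mu F|\ge s)\le2e^{-cs^2}$. Hence $E_\mu F\ge a-o(\Lambda)$, and so $\mu(F>b\Lambda)\to1$. □

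**Proof of Theorem 2(a).** Call the event in (a) success. Suppose that its probability stays bounded away from zero along a subsequence. Then there are typical final histories under which its posterior probability stays bounded away from zero. Fix such histories.

Success implies $T\ge|I^*|$, so $T\ge\alpha_0n$. By Lemma 2 and Markov's inequality, some successful value of $\theta^*$ has
$$|I^*\triangle I(\theta_T)|=O(n\sigma)=o(N^*).$$
It follows that $T$ is complete and
$$|S_T\setminus I(\theta_T)|\le(1-\gamma+o(1))N^*.$$
By (11), at least $(\gamma/2-o(1))N^*$ unserved users satisfy
$$u-(1-\gamma/2)\sigma\Lambda<m_{T,i}\le u.$$
This number exceeds $\lceil\sqrt{nd}\rceil$ for large $d$. By Lemma 8, one of these users is interested with posterior probability $1-o(1)$. The posterior probability of success therefore tends to zero, a contradiction. □

**Proof of Theorem 2(b).** Here $u'=u-(1+\gamma)\sigma\Lambda$. By Lemma 6, the expected number of served users with $Z_i\le u'$ is $O(n\sigma)=o(N^*)$. By (11), there are $(1+\gamma+o(1))N^*$ users with $u'<Z_i\le u$. This proves the spam bound.

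By Lemma 6, we may assume that $T$ is complete. By (6), every unserved user has $m_{T,i}\le u-(1+\gamma/2)\sigma\Lambda$.

If $m_{T,i}<u-1$, then (5) gives $\mu(Z_i>u)\le e^{-c/\sigma^2}=o(1/n)$. Divide the other unserved users into slabs of width $\sigma$ according to $m_{T,i}$. Each slab contains $O(n\sigma)$ users by (1). By (12), the $\mu$-probability that any of them is interested is at most
$$Cn\sigma\sum_{j\ge0}\exp\Big(-\tfrac{1-o(1)}2\big((1+\gamma/2)\Lambda+j\big)^2\Big)=o(1).$$
Thus all interested users are reached with probability tending to one. □

## 7 Conclusion

We found the leading-order cost of multi-topic news dissemination under two objectives. Weighing spam against misses costs $c^*d$, whereas taking users in arrival order costs at least a factor $\log(n/d)$ more. Reaching every interested user costs $N^*$ spammed users. Greedy-Bayes attains both optima, so after the stopping rule is chosen, no exploration scheme improves its leading term. The results assume a known Gaussian prior, fixed signal strength, and $d\ll n\le e^{o(d)}$. They make no claim for a fixed number of topics or for $n$ proportional to $d$.
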